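\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Normal}{\mathcal{N}}
\newcommand{\Ind}[1]{\mathbf{1}_{\{#1\}}}
\DeclareMathOperator{\Ber}{Ber}
\DeclareMathOperator{\Tr}{tr}

\begin{document}

\title{A Short Proof of the Estimation Bounds and Efficiency Theorems for Dead-Time-Constrained Event Detection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof of the asymptotic efficiency theory of Jorgensen and Johnson for dead-time event detection (DED) processes. The proof covers local asymptotic normality, the convolution and minimax lower bounds, and their attainment by maximum likelihood and one-step estimators. In log-odds coordinates, the log-likelihood ratio is a linear function of the centered detection counts minus a nonnegative term that has a deterministic bound, whatever the gating rule. Since the likelihood ratio has mean one, a single Cauchy--Schwarz inequality shows that the counts are asymptotically normal. The same formula gives contiguity and the $\sqrt T$ rate of the global maximum likelihood estimator. No martingale theory, central limit theorem, Le Cam lemma, or consistency theorem is invoked, and the lower bounds are derived directly. One derivative of the rate function suffices in place of three. In single-photon lidar, this admits merely continuous pulse shapes.
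\end{abstract}

\section{Introduction}
We revisit parameter estimation from a periodic sequence of binary experiments, observed by a detector that is blind for a fixed time after each detection and that can also be switched off, or \emph{gated}, on the basis of past data. Single-photon lidar is the leading example. Jorgensen and Johnson~\cite{JJ} named these observations dead-time event detection (DED) processes and determined how accurately their parameters can be estimated. Their main result is that the optimal limit law of the rescaled error is $\Normal(0,\I_0^{-1})$, where $\I_0$ averages the Bernoulli information of each phase according to how often that phase is observed. It consists of local asymptotic normality (LAN), two lower bounds, and two attainment theorems~\cite[Proposition~2 and Theorems~1--4]{JJ}. We prove all five statements under weaker hypotheses. The dependence between observations is dealt with once, by noting that the likelihood sums to one for \emph{every} vector of phase probabilities, including vectors outside the parametric model.

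In Section~\ref{sec:model}, we recall the model and state the likelihood identity on which the proof rests. In Section~\ref{sec:bounds}, we state LAN and the lower bounds, and in Section~\ref{sec:estimators}, the efficiency of the maximum likelihood estimator (MLE) and of one-step estimators. Section~\ref{sec:lidar} applies the weaker hypotheses to lidar. The proofs are in the Appendix.

\subsection{Existing approaches}
The proof in~\cite{JJ} works time bin by time bin. It obtains LAN from a third-order Taylor expansion, an information identity, a martingale law of large numbers for the Hessian, and the martingale central limit theorem. For the MLE it adds a second martingale law of large numbers, a Kullback--Leibler argument with a general consistency theorem, and a linearization of the score equation through a Lipschitz bound on the Hessian. Contiguity and regularity come from Le Cam's first and third lemmas, and the lower bounds are quoted from general LAN theory~\cite{LY}. The sequel~\cite{JJ2} uses the results under the same hypotheses, and we know of no other proof of them.

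A DED process is an adaptive design, so parts of the theory can also be reached through that literature~\cite{RFD}. LAN expansions for adaptive experiments are proved in~\cite{Armstrong,CSH,AWZ}. The first two of these works use quadratic-mean differentiability and martingale methods, and the MLE theorem in~\cite{CSH} assumes a concave log-likelihood, which DED models need not have. Another route regroups the outcomes into independent sequences and applies a central limit theorem with random sample sizes~\cite{MP}.

Here all of the probabilistic input is Lemma~\ref{lem:counts}, whose proof is two inequalities. It gives an exponential moment bound along with the normal limit, and this bound makes the later changes of measure elementary. The consistency proof and the analysis of the Hessian are not needed.

\subsection{Related work}
The devices we use are classical. The mean-one identity is of Wald's type~\cite{Wald}, and the moment bound is Hoeffding's~\cite{Hoeffding}. Curved exponential families of processes are studied in~\cite{KS,Stefanov}. The closest precedent for Lemma~\ref{lem:counts} is Sweeting~\cite{Sweeting}, who deduces asymptotic normality by a change of measure from locally uniform convergence of the observed information; see also~\cite[Chapter~6]{LY} and~\cite{Geyer}. Our final step for the MLE is the comparison used in~\cite[Theorem~5.23]{vdV}. The general lower bounds are due to H\'ajek~\cite{H70,H72}. We derive them with Bickel's characteristic-function argument (see~\cite[Section~2.3]{BKRW}) and by averaging over a uniform prior, as in~\cite[Section~II.12]{IH}. Our contribution is to show that, for DED processes, the exact formula \eqref{eq:identity} and the pathwise bound \eqref{eq:Rbound} let these devices carry the entire theory, using convergence of the gating frequencies at the true parameter only.

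\subsection*{Notation}
We write $\|\cdot\|$ for the Euclidean norm, $a\wedge b$ for a minimum, and $\Rightarrow$ for weak convergence. Sums over $r$ run over $0,\dots,K-1$. Limits are taken as the horizon $T\to\infty$ unless stated otherwise. The symbols $P$, $\E$, $o_P$, and $O_P$ refer to the true parameter $\theta_0$.

\section{Model formulation}
\label{sec:model}

\subsection{Observation model}
Fix a period $K$ and a parameter set $\Theta\subset\R^d$. The incident events $Z_t\sim\Ber(p_t(\theta))$, $t\ge0$, are independent, with
\[
p_t(\theta)=1-e^{-\lambda_t(\theta)},\qquad \lambda_t=\lambda_{t\bmod K}:\Theta\to(0,\infty).
\]
We observe $X_t=(G_t,Y_t)$, where $G_t\in\{0,1\}$ is the gate and $Y_t=G_tZ_t$. The gate is drawn from a $\theta$-independent kernel $\pi_t(\cdot\mid X_0,\dots,X_{t-1})$, with randomization independent of the incident events. Let $N_r$ and $S_r$ be the sums of $G_t$ and $Y_t$, respectively, over the times $t<T$ with $t\bmod K=r$.

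\begin{definition}[\cite{JJ}]
The process is a \emph{DED process} with dead time $D$ if $Y_t=1$ forces $G_{t+1}=\dots=G_{t+D}=0$ and if, under each $\theta$, the frequencies
\[
\hat\gamma_{r,T}=\frac1L\sum_{j=0}^{L-1}G_{r+jK},\qquad L=\lfloor T/K\rfloor,
\]
converge in probability to constants $\gamma_r(\theta)$.
\end{definition}

Write $\gamma_r=\gamma_r(\theta_0)$. Since $|N_r-L\hat\gamma_{r,T}|\le1$, we have
\begin{equation}\label{eq:freq}
N_r/T=\gamma_r/K+o_P(1).
\end{equation}
Some of the $\gamma_r$ may be zero.

\subsection{Likelihood identity and the law of the counts}
Put $\psi(x)=\log(1+e^x)$. If $x$ is the log-odds of a probability $p$, then $\psi'(x)=p$ and $\psi''(x)=p(1-p)\in(0,1/4]$. Running the gating rule with an arbitrary vector $\eta\in\R^K$ of phasewise log-odds assigns to a path $x=(g_t,y_t)_{t<T}$, $y_t\le g_t$, the mass
\begin{equation}\label{eq:law}
Q_\eta(x)=\prod_{t<T}\pi_t(g_t\mid x_0,\dots,x_{t-1})\cdot
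\exp\Bigl(\sum_r\bigl[S_r\eta_r-N_r\psi(\eta_r)\bigr]\Bigr).
\end{equation}
These masses add to one, as is seen by summing out $y_{T-1},g_{T-1},\dots,y_0,g_0$ in turn. Their support does not depend on $\eta$. The law of the data under $\theta$ is $P_{\theta,T}=Q_{\eta(\theta)}$, where
\[
\eta_r(\theta)=\log\bigl(e^{\lambda_r(\theta)}-1\bigr).
\]

Let $\eta^0=\eta(\theta_0)$. Define the centered counts $\xi_T\in\R^K$ and a diagonal matrix $\Sigma$ by
\[
\xi_{T,r}=\frac{S_r-N_r\,p_r(\theta_0)}{\sqrt T},\qquad
\Sigma_{rr}=\frac{\gamma_r}{K}\,\psi''(\eta^0_r).
\]
By \eqref{eq:law} and Taylor's formula for $\psi$, every $v\in\R^K$ satisfies
\begin{equation}\label{eq:identity}
\frac{Q_{\eta^0+v/\sqrt T}}{Q_{\eta^0}}=\exp\bigl(v^\top\xi_T-R_T(v)\bigr),\qquad
R_T(v)=\frac12\sum_r\frac{N_r}{T}\,\psi''(\zeta_r)\,v_r^2,
\end{equation}
with $\zeta_r$ between $\eta_r^0$ and $\eta_r^0+v_r/\sqrt T$. Because $N_r\le T$ and $0<\psi''\le1/4$,
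\begin{equation}\label{eq:Rbound}
0\le R_T(v)\le\|v\|^2/8\qquad\text{on every path}.
\end{equation}
By \eqref{eq:freq} and the continuity of $\psi''$,
\begin{equation}\label{eq:Rlimit}
R_T(v_T)=\tfrac12v_T^\top\Sigma v_T+o_P(1)\qquad\text{whenever }v_T=O_P(1).
\end{equation}

\begin{lemma}\label{lem:counts}
For all $v\in\R^K$ and $T\ge1$, we have $\E e^{v^\top\xi_T}\le e^{\|v\|^2/8}$. Moreover, $\xi_T\Rightarrow\Normal(0,\Sigma)$.
\end{lemma}

The reason is that the ratio in \eqref{eq:identity} has mean one. Its factor $e^{-R_T(v)}$ is bounded and asymptotically constant, so the moment generating function of $\xi_T$ must approach the reciprocal of that constant, which is $e^{v^\top\Sigma v/2}$.

\section{Asymptotic estimation bounds}
\label{sec:bounds}

\subsection{Regularity assumptions and local asymptotic normality}
For $\alpha\in[0,1]^K$, the information rate of~\cite{JJ} is
\[
\I(\theta;\alpha)=\frac1K\sum_r\alpha_r\,\frac{1-p_r(\theta)}{p_r(\theta)}\,
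\nabla\lambda_r(\theta)\nabla\lambda_r(\theta)^\top,\qquad \I_0=\I(\theta_0;\gamma).
\]

\begin{assumption}\label{ass}
The set $\Theta$ is compact, $\theta_0$ lies in its interior, and:
\begin{enumerate}
\item each $\lambda_r:\Theta\to(0,\infty)$ is continuous, and is differentiable at $\theta_0$;
\item every $\theta\ne\theta_0$ in $\Theta$ has $\lambda_r(\theta)\ne\lambda_r(\theta_0)$ for some $r$ with $\gamma_r>0$;
\item $\I_0$ is positive definite.
\end{enumerate}
\end{assumption}

This is implied by~\cite[Assumption~1]{JJ}, which requires $C^3$ rates. The authors of~\cite{JJ} anticipated that less smoothness would suffice, though with more involved proofs.

The local parameter set $H_T=\sqrt T(\Theta-\theta_0)$ contains any given ball once $T$ is large. For $h\in H_T$, write $P_h=P_{\theta_0+h/\sqrt T,T}$, with expectation $\E_h$, and put $\Lambda_T(h)=\log(dP_h/dP)$. Define
\[
\Delta_T=\frac1{\sqrt T}\sum_{t<T}G_t\,\frac{Y_t-p_t(\theta_0)}{p_t(\theta_0)}\,\nabla\lambda_t(\theta_0),
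\qquad V_T=\I_0^{-1}\Delta_T .
\]
Throughout, $V\sim\Normal(0,\I_0^{-1})$, and $\phi$ is the density of $V$.

\begin{proposition}[LAN]\label{prop:lan}
Under Assumption~\ref{ass}:
\begin{enumerate}
\item $\Delta_T\Rightarrow\Normal(0,\I_0)$, and hence $V_T\Rightarrow V$.
\item For every possibly random sequence $h_T\in H_T$ with $h_T=O_P(1)$,
\begin{equation}\label{eq:lan}
\Lambda_T(h_T)=h_T^\top\Delta_T-\tfrac12h_T^\top\I_0h_T+o_P(1).
\end{equation}
\item For every bounded deterministic sequence $h_T$, the laws $P_{h_T}$ and $P$ are mutually contiguous, and
\begin{equation}\label{eq:L1}
\E\left|e^{\Lambda_T(h_T)}-\frac{\phi(V_T-h_T)}{\phi(V_T)}\right|\to0 .
\end{equation}
\end{enumerate}
\end{proposition}

\subsection{Lower bounds}
For an estimator $\hat\theta_T$, write $\hat h_T=\sqrt T(\hat\theta_T-\theta_0)$. Its rescaled error under $P_h$ is $\hat h_T-h$.

\begin{definition}
The estimator is \emph{regular} at $\theta_0$ with limit law $\mathcal L$ if $\hat h_T-h\Rightarrow\mathcal L$ under $P_h$ for each fixed $h$ in some neighborhood of $0$. A loss $W:\R^d\to[0,\infty)$ is \emph{bowl-shaped} if each set $\{W\le a\}$ is closed, convex, and invariant under $x\mapsto-x$.
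\end{definition}

\begin{theorem}[Convolution]\label{thm:conv}
Under Assumption~\ref{ass}, the limit law of any regular estimator is $\mathcal L=\Normal(0,\I_0^{-1})*\nu$ for some probability measure $\nu$. Consequently,
\begin{equation}\label{eq:risk}
\lim_{b\to\infty}\liminf_{T\to\infty}\E\bigl[b\wedge\|\hat h_T\|^2\bigr]\ge\Tr(\I_0^{-1}),
\end{equation}
with equality if $\mathcal L=\Normal(0,\I_0^{-1})$.
\end{theorem}

\begin{theorem}[Local minimax bound]\label{thm:minimax}
Under Assumption~\ref{ass}, every estimator sequence and every bowl-shaped loss $W$ satisfy
\begin{equation}\label{eq:minimax}
\lim_{b\to\infty}\lim_{c\to\infty}\liminf_{T\to\infty}\sup_{\|h\|\le c}
\E_h\bigl[b\wedge W(\hat h_T-h)\bigr]\ge\E W(V).
\end{equation}
For $W=\|\cdot\|^2$, the right side is $\Tr(\I_0^{-1})$.
\end{theorem}

Both theorems follow from Proposition~\ref{prop:lan} by the citations used in~\cite{JJ}. We prove them nonetheless, since \eqref{eq:L1} reduces each to a brief Gaussian calculation.

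\section{Efficient estimators}
\label{sec:estimators}

\subsection{Maximum likelihood estimation}
Let $\ell_T(\theta)=\log P_{\theta,T}(X_0,\dots,X_{T-1})$. An MLE is any global maximizer of $\ell_T$ over $\Theta$. One exists by continuity and compactness.

\begin{theorem}\label{thm:mle}
Under Assumption~\ref{ass}, every MLE satisfies
\begin{equation}\label{eq:linear}
\hat h_T=V_T+o_P(1).
\end{equation}
Any estimator satisfying \eqref{eq:linear} is consistent, has $\hat h_T-h\Rightarrow\Normal(0,\I_0^{-1})$ under $P_h$ for every $h\in\R^d$, and gives equality in \eqref{eq:risk} and \eqref{eq:minimax}. In particular, the MLE is regular and efficient.
\end{theorem}

The proof compares the maximum of the likelihood with its values at two points. Comparison with $h=0$ gives the $\sqrt T$ rate, because \eqref{eq:identity} is exact on all of $\Theta$. Comparison with $h=V_T$ then gives \eqref{eq:linear}.

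\subsection{One-step estimators}
Given a $\Theta$-valued pilot $\tilde\theta_T$, the Le Cam update considered in~\cite{JJ} is
\begin{equation}\label{eq:os}
\hat\theta_T^{\mathrm{os}}=\tilde\theta_T+\I(\tilde\theta_T;\hat\gamma_T)^{-1}\,\nabla\ell_T(\tilde\theta_T)/T .
\end{equation}
Where this expression is undefined or lies outside $\Theta$, the estimator may take any value.

\begin{theorem}\label{thm:os}
Suppose that Assumption~\ref{ass} holds, that the $\lambda_r$ are $C^1$ near $\theta_0$, and that $\sqrt T(\tilde\theta_T-\theta_0)=O_P(1)$. Then $\hat\theta_T^{\mathrm{os}}$ satisfies \eqref{eq:linear}, so it is regular and efficient.
\end{theorem}

\section{Application to lidar}
\label{sec:lidar}
The lidar model of~\cite{JJ} has amplitude, delay, and background parameters $\theta=(a,\tau,b)$, and rates
\[
\lambda_r(\theta)=a\int_{\tau-r}^{\tau-r+1}f(x)\,dx+b,
\]
where $f\ge0$ is a $K$-periodic pulse. The set $\Theta$ is a compact box on which $a,b>0$, with $\theta_0$ in its interior.

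\begin{corollary}
Suppose that $f$ is continuous, that condition 2) of Assumption~\ref{ass} holds, and that the vectors $\nabla\lambda_r(\theta_0)$ with $\gamma_r>0$ span $\R^3$. Then Theorems~\ref{thm:conv}--\ref{thm:os} apply to every DED process with these rates.
\end{corollary}

Indeed, the rates are positive and $C^1$, and the spanning condition makes $\I_0$ positive definite. The corresponding result~\cite[Corollary~2]{JJ} requires $f\in C^3$. As noted there, this excludes the interpolated pulse used with the experimental data. Continuity of that pulse is enough for the present theory, provided the model is correctly specified.

\section{Conclusion}
The efficiency theory of DED processes follows from the likelihood identity \eqref{eq:identity}, the pathwise bound \eqref{eq:Rbound}, and convergence of the gating frequencies. The dead-time constraint is never used in the proof. The results therefore hold for any causal, parameter-independent gating rule whose frequencies converge in probability to constants at the true parameter.

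\appendices
\section{Proofs of main results}
Besides the basic calculus of weak convergence (tightness, continuous mapping, Slutsky's lemma, and uniqueness of characteristic functions), we use three standard facts. The third is needed only for the lower bounds.
\begin{itemize}
\item[(F1)] If $\E e^{v^\top U_T}\to e^{v^\top\Sigma v/2}$ for all $v$, with $\Sigma$ positive semidefinite, then $U_T\Rightarrow\Normal(0,\Sigma)$. This is the continuity theorem for moment generating functions~\cite{Curtiss}, applied to each linear projection.
\item[(F2)] If $U_T\Rightarrow U$ and $\sup_T\E|U_T|^2<\infty$, then $\E U_T\to\E U$~\cite[Section~2.5]{vdV}.
\item[(F3)] If $V$ is centered Gaussian and $C$ is convex and symmetric about $0$, then $\Pr(V+y\in C)\le\Pr(V\in C)$ for all $y$~\cite{Anderson}. Integrating over sublevel sets gives $\E w(V+y)\ge\E w(V)$ for bowl-shaped $w$.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:counts}]
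The likelihood ratio \eqref{eq:identity} has mean one, so \eqref{eq:Rbound} gives
\[
1=\E e^{v^\top\xi_T-R_T(v)}\ge e^{-\|v\|^2/8}\,\E e^{v^\top\xi_T}.
\]
This is the moment bound. Next, $\varepsilon_T=e^{-R_T(v)}-e^{-v^\top\Sigma v/2}$ lies in $[-1,1]$ by \eqref{eq:Rbound} and is $o_P(1)$ by \eqref{eq:Rlimit}. By Cauchy--Schwarz and the moment bound at $2v$,
\[
\bigl|1-e^{-v^\top\Sigma v/2}\,\E e^{v^\top\xi_T}\bigr|
=\bigl|\E[e^{v^\top\xi_T}\varepsilon_T]\bigr|
\le e^{\|v\|^2/4}\,(\E\varepsilon_T^2)^{1/2}\to0 .
\]
Now apply (F1).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lan}]
Let $A$ be the $K\times d$ Jacobian of $\eta(\cdot)$ at $\theta_0$. Its rows are $\nabla\lambda_r(\theta_0)^\top/p_r(\theta_0)$, so
\[
\Delta_T=A^\top\xi_T,\qquad \I_0=A^\top\Sigma A .
\]
Part 1) follows from Lemma~\ref{lem:counts}. For $h\in H_T$, the identity \eqref{eq:identity} reads
\begin{equation}\label{eq:exact}
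\Lambda_T(h)=v^\top\xi_T-R_T(v),\qquad
v=v_T(h):=\sqrt T\bigl(\eta(\theta_0+h/\sqrt T)-\eta^0\bigr).
\end{equation}
If $h_T=O_P(1)$, then $v_T(h_T)=Ah_T+o_P(1)$ by differentiability at $\theta_0$. Together with \eqref{eq:Rlimit} and $\xi_T=O_P(1)$, this proves part 2).

In part 3), $v_T(h_T)$ is deterministic and bounded. Hence \eqref{eq:Rbound} and Lemma~\ref{lem:counts} show that $\E e^{k\Lambda_T(h_T)}$ is bounded in $T$ for each real $k$. For any event $F$, Cauchy--Schwarz gives
\[
P_{h_T}(F)^2\le P(F)\,\E e^{2\Lambda_T(h_T)},\qquad
P(F)^2\le P_{h_T}(F)\,\E e^{-\Lambda_T(h_T)},
\]
which proves mutual contiguity. Finally,
\[
\phi(V_T-h_T)/\phi(V_T)=\exp\bigl((Ah_T)^\top\xi_T-\tfrac12h_T^\top\I_0h_T\bigr)
\]
is also bounded in $L^2$ by Lemma~\ref{lem:counts}. The difference in \eqref{eq:L1} is thus bounded in $L^2$, and it is $o_P(1)$ by \eqref{eq:lan}. Apply (F2) to its absolute value.
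\end{proof}

We record the form in which \eqref{eq:L1} is used below. Given an estimator, put $B_T=\hat h_T-V_T$. Since \eqref{eq:L1} holds along every bounded sequence, each bounded measurable function $g$ satisfies
\begin{equation}\label{eq:transfer}
\E_h\,g(\hat h_T-h)=\E\left[g(B_T+V_T-h)\,\frac{\phi(V_T-h)}{\phi(V_T)}\right]+o(1),
\end{equation}
uniformly over $h$ in any ball. If $g$ is also continuous, and if $h_T\to h$ and $(V_T,B_T)\Rightarrow(V,B)$ along a subsequence, then (F2) gives, along that subsequence,
\begin{equation}\label{eq:limit}
\E_{h_T}\,g(\hat h_T-h_T)\to\E\left[g(B+V-h)\,\frac{\phi(V-h)}{\phi(V)}\right].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Regularity at $h=0$ makes $(V_T,B_T)$ tight, so it converges weakly to some $(V,B)$ along a subsequence. Fix $s\in\R^d$ and put $q=s^\top\I_0^{-1}s$. In \eqref{eq:limit}, take $g(x)=e^{is^\top x}$ and $h_T=h=z\I_0^{-1}s$. By regularity, for all real $z$ near $0$,
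\[
\int e^{is^\top x}\,\mathcal L(dx)=e^{-izq-z^2q/2}\;\E\,e^{is^\top B+(i+z)s^\top V}.
\]
The right side is an entire function of $z$, because $|e^{is^\top B}|=1$ and $V$ is Gaussian. The equality therefore holds for all complex $z$. At $z=-i$ the right side is $e^{-q/2}\,\E e^{is^\top B}$, so $\mathcal L=\Normal(0,\I_0^{-1})*\nu$, where $\nu$ is the law of $B$. By (F3),
\[
\E\bigl[b\wedge\|\hat h_T\|^2\bigr]\to\int\E\bigl[b\wedge\|V+y\|^2\bigr]\,\nu(dy)\ge\E\bigl[b\wedge\|V\|^2\bigr],
\]
with equality if $\mathcal L=\Normal(0,\I_0^{-1})$. Letting $b\to\infty$ gives \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The loss $w=b\wedge W$ is bounded and bowl-shaped. Fix $0<m<c$. If $\|V_T\|\le c-m$, the points $V_T-h$ with $\|h\|\le c$ cover the ball of radius $m$ about $0$. In that case (F3) gives
\[
\int_{\|h\|\le c}w(B_T+V_T-h)\,\phi(V_T-h)\,dh
\ge\int_{\|x\|\le m}w(B_T+x)\,\phi(x)\,dx\ge\rho_m,
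\]
where $\rho_m=\E w(V)-b\Pr(\|V\|>m)$. Otherwise the leftmost integral is still nonnegative. Let $\omega$ be the volume of the unit ball. Averaging \eqref{eq:transfer} over $\|h\|\le c$, with $g=w$, yields
\[
\sup_{\|h\|\le c}\E_h\,w(\hat h_T-h)\ge
\frac{\rho_m}{\omega c^d}\,\E\left[\frac{\Ind{\|V_T\|\le c-m}}{\phi(V_T)}\right]+o(1).
\]
The bracket is a bounded, almost everywhere continuous function of $V_T$, and the limit law of $V_T$ has density $\phi$. Its expectation therefore tends to $\omega(c-m)^d$, and the right side tends to $\rho_m(1-m/c)^d$. Let $c\to\infty$, then $m\to\infty$, and then $b\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mle}]
\emph{Comparison with $0$.} Put $u(\theta)=\eta(\theta)-\eta^0$. There are constants $c_1,c_2>0$ such that
\begin{equation}\label{eq:geometry}
\|u(\theta)\|\le c_1\|\theta-\theta_0\|,\qquad
u(\theta)^\top\Sigma u(\theta)\ge c_2\|\theta-\theta_0\|^2\qquad(\theta\in\Theta).
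\end{equation}
In a small open ball about $\theta_0$, this holds because $u(\theta)=A(\theta-\theta_0)+o(\|\theta-\theta_0\|)$ and $A^\top\Sigma A=\I_0$ is positive definite. On the rest of $\Theta$, which is compact, $u$ is continuous and $u^\top\Sigma u>0$ by condition 2) of Assumption~\ref{ass}.

Let $\kappa>0$ be the minimum of $\psi''$ on a compact interval containing every $\eta_r(\theta)$, $\theta\in\Theta$. Since $2\Sigma_{rr}\le\gamma_r/(2K)$, the event that $N_r/T\ge2\Sigma_{rr}$ for all $r$ has probability tending to one by \eqref{eq:freq}. (The condition is automatic when $\gamma_r=0$.) On this event, \eqref{eq:identity} gives $R_T(v)\ge\kappa\,v^\top\Sigma v$ for every $v=v_T(h)$, $h\in H_T$. Hence, by \eqref{eq:exact} and \eqref{eq:geometry},
\[
0=\Lambda_T(0)\le\Lambda_T(\hat h_T)\le c_1\|\xi_T\|\,\|\hat h_T\|-\kappa c_2\|\hat h_T\|^2 .
\]
Thus $\|\hat h_T\|\le c_1\|\xi_T\|/(\kappa c_2)$ on this event, and so $\hat h_T=O_P(1)$.

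\emph{Comparison with $V_T$.} Let $V_T'$ equal $V_T$ if $V_T\in H_T$, and $0$ otherwise. Since $V_T=O_P(1)$, we have $P(V_T'=V_T)\to1$. Applying \eqref{eq:lan} at $\hat h_T$ and at $V_T'$, and using $\Delta_T=\I_0V_T$, we obtain
\[
0\le\Lambda_T(\hat h_T)-\Lambda_T(V_T')=-\tfrac12(\hat h_T-V_T)^\top\I_0(\hat h_T-V_T)+o_P(1).
\]
As $\I_0$ is positive definite, \eqref{eq:linear} follows.

\emph{Consequences of \eqref{eq:linear}.} Consistency is immediate. Moreover, \eqref{eq:limit} holds with $B=0$, and its right side is then $\int g(x-h)\phi(x-h)\,dx=\E g(V)$. So $\hat h_T-h_T\Rightarrow V$ under $P_{h_T}$ for every convergent sequence $h_T$ and, by passing to subsequences, for every bounded one. This gives normality, regularity, and equality in \eqref{eq:risk}. Since convex sets have Lebesgue-null boundaries, it also gives
\[
\E_{h_T}\bigl[b\wedge W(\hat h_T-h_T)\bigr]=\int_0^bP_{h_T}\bigl(W(\hat h_T-h_T)>a\bigr)\,da\to\E\bigl[b\wedge W(V)\bigr].
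\]
Choosing $h_T$ to come within $1/T$ of the supremum in \eqref{eq:minimax} proves equality there.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:os}]
Put $\tilde h_T=\sqrt T(\tilde\theta_T-\theta_0)=O_P(1)$. Near $\theta_0$, differentiating the logarithm of \eqref{eq:law} gives
\[
\nabla\ell_T(\theta)=\sum_r\bigl(S_r-N_r\,p_r(\theta)\bigr)\nabla\eta_r(\theta).
\]
Since $p_r=\psi'\circ\eta_r$, differentiability at $\theta_0$ and \eqref{eq:freq} give
\[
\frac{S_r-N_r\,p_r(\tilde\theta_T)}{\sqrt T}
=\xi_{T,r}-\frac{N_r}{T}\sqrt T\bigl(p_r(\tilde\theta_T)-p_r(\theta_0)\bigr)
=(\xi_T-\Sigma A\tilde h_T)_r+o_P(1).
\]
By continuity, $\nabla\eta_r(\tilde\theta_T)=\nabla\eta_r(\theta_0)+o_P(1)$ and $\I(\tilde\theta_T;\hat\gamma_T)=\I_0+o_P(1)$. The update \eqref{eq:os} is therefore defined with probability tending to one, and its rescaled error is
\[
\tilde h_T+\I_0^{-1}A^\top(\xi_T-\Sigma A\tilde h_T)+o_P(1)=V_T+o_P(1).
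\]
In particular, it lies in $\Theta$ with probability tending to one, so the convention used otherwise has no effect. The remaining claims follow from Theorem~\ref{thm:mle}.
\end{proof}

\end{document}
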